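\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\term}[1]{\text{\textcircled{\scriptsize #1}}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}

\title{Regret Minimization for Reinforcement Learning\\ with the Optimal Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal leading constant in high-probability regret bounds for average-reward Markov decision processes (MDPs). For a weakly communicating MDP with $S$ states, $A$ actions, optimal gain $\rho^*$ and optimal bias $h^*$, we give a polynomial-time algorithm whose regret after $T$ steps is, with probability $1-\delta$, at most
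\[
\Big(\sqrt{2\rho^*(1-\rho^*)\,sp(h^*)}+o(1)\Big)\sqrt{SAT\log(1/\delta)} .
\]
Here $T$ is any horizon above a polynomial threshold, and the $o(1)$ term vanishes as $\delta\to0$. The algorithm is given neither $\rho^*$ nor a bound on $sp(h^*)$. The leading term is at most $\sqrt{\frac12 HSAT\log(1/\delta)}$ when $sp(h^*)\le H$, and at most $\sqrt{\frac8{27}DSAT\log(1/\delta)}$ when the diameter is at most $D$. We prove that neither $\frac12$ nor $\frac8{27}$ can be lowered by any algorithm. Thus the optimal values of the constants $490$ and $491$ in the regret bounds of \citet{zhang2019} are $1/\sqrt2$ and $\sqrt{8/27}$.
\end{abstract}

\section{Introduction}

We study an agent that acts in an unknown finite MDP \citep{puterman1994} along a single trajectory, without resets. The agent has to try actions in order to learn their effects, and it loses reward when those actions are poor. Its regret is the amount by which its reward over $T$ steps falls short of $T$ times the best long-run average reward.

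Guarantees for this problem usually hold with probability $1-\delta$. The best ones have order $\sqrt{HSAT}$ up to logarithmic factors, where $H$ bounds the span of the optimal bias function. They are proved by keeping the estimated gain above the true gain at all times. We ask for the smallest regret that can be guaranteed with probability $1-\delta$, including the constant. Our algorithm lets the estimated gain drop below the truth, and controls the total size of these drops.

\subsection{Related Work}

\citet{jaksch2010} proved an upper bound $\tilde O(DS\sqrt{AT})$ for MDPs of diameter $D$, and a lower bound $0.015\sqrt{DSAT}$ on the expected regret. \citet{bartlett2009} and \citet{fruit2018} replaced $D$ by a known bound $H\ge sp(h^*)$. The first rate-optimal result is Theorem 1 of \citet{zhang2019}. It states that for known $H$, for $S,A,H\ge20$, and for $T$ above a polynomial in $S,A,H,\log(1/\delta)$, the regret satisfies
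\begin{equation}\label{eq:zj}
\cR(T)\le490\sqrt{HSAT\log\big(40S^2A^2T\log(T)/\delta\big)}
\end{equation}
with probability $1-\delta$. Their Corollary 1 is the analogue for an unknown diameter, with constant $491$.

\citet{boone2024} obtained a leading term $O(\sqrt{HSAT\log(SAT/\delta)})$ in polynomial time and without knowledge of $H$. \citet{zamir2026a} proved variance-dependent bounds. They also reduced the lower-order terms to $\tilde O(HS^2A)$ when $H$ is known and to $\tilde O(H^2S^3A)$ when it is not. These two papers give the strongest earlier upper bounds that we know of, and neither identifies the optimal constant. \citet{shihab2026} study constants directly. They raise the coefficient of the expected-regret lower bound to as much as $0.0291$, and they leave their upper coefficient open.

For episodic MDPs, \citet{zamir2026b} address the remaining logarithmic gap. \citet{lee2025} show that a bonus inversely proportional to the visit count gives the optimal episodic rate, even though its estimates are only approximately optimistic. For bandits, high-probability lower bounds of order $\sqrt{AT\log(1/\delta)}$ appear in \citet{gerchinovitz2016} and \citet[Chapter 17]{lattimore2020}.

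\subsection{Main Contribution}

We design an algorithm, EDB, whose regret has leading term $\sqrt{2\rho^*(1-\rho^*)sp(h^*)SAT\log(1/\delta)}$ (Theorem~\ref{thm:upper}). It runs in polynomial time and needs no prior information on $h^*$. No term of its regret bound contains $\log T$. We also prove lower bounds whose constants match this term (Theorem~\ref{thm:minimax}). As a result, the number $490$ in \eqref{eq:zj} can be replaced by any number above $1/\sqrt2$ and by no number below it. The corresponding threshold for the diameter is $\sqrt{8/27}$ (Corollary~\ref{cor:const}).

\textbf{Our Approach:} Every state-action pair holds a bonus that receives regular deposits and shrinks when the pair is played. The total bonus paid out is bounded by the deposits, up to a factor close to one. Two new lemmas control the shortfall in optimism. The first bounds the underestimation, summed over all pairs and all times, with a single charge of $\log(1/\delta)$. The second shows that one pair contributes variance at a rate of at most $\rho^*(1-\rho^*)sp(h^*)$ under an optimal policy.

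Several ingredients are borrowed. The step size is that of \citet{jin2018}. Bonuses that grow while a pair is idle go back to \citet{sutton1990}. The equilibrium of our bonus resembles the inverse-gap weighting of \citet{abe1999} and the bonus of \citet{lee2025}. We use the method of mixtures \citep{robbins1970}, confidence levels of the form $\log(T/n)$ \citep{lai1987,audibert2009}, and monotone variance bonuses \citep{azar2017,zhang2021}. We also use known and unknown pairs \citep{brafman2002} and a span cap \citep{fruit2018} that grows with $T$ \citep{boone2024}. The hard instances are assembled from the two-state MDP of \citet{jaksch2010}.

\section{Preliminaries}

An MDP has a state set $\cS$ of size $S$, an action set of size $A$, and an arbitrary initial state. A pair $x=(s,a)$ has a mean reward $r_x\in[0,1]$ and a next-state distribution $P_x$. As in \citet{zhang2019}, the mean rewards are known and the transitions are unknown. For a distribution $p$ and a function $f$ on $\cS$ we write
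\[
pf=\sum_s p(s)f(s),\qquad V(p,f)=pf^2-(pf)^2,\qquad sp(f)=\max f-\min f .
\]

\begin{assumption}
The MDP is weakly communicating.
\end{assumption}

Under this assumption the optimal gain $\rho^*$ does not depend on the initial state, and there is a function $h^*$ with
\begin{equation}\label{eq:bellman}
\rho^*+h^*(s)=\max_a\{r_{s,a}+P_{s,a}h^*\}\qquad\text{for all }s
\end{equation}
\citep[Chapters 8 and 9]{puterman1994}. We fix any solution, normalized by $\min h^*=0$, and a policy $\pi^*$ attaining the maxima. We let $H$ be any number with $H\ge\max\{1,sp(h^*)\}$, and we put
\[
\sigma^2=\rho^*(1-\rho^*)\,sp(h^*)\le H/4 .
\]

\begin{definition}[Diameter]
The diameter is the maximum, over $s\ne s'$, of the least expected number of steps in which a policy can reach $s'$ from $s$.
\end{definition}

If the diameter is at most $D$, then $sp(h^*)\le\rho^*D$ by Lemma~\ref{lem:diam}. Hence $\sigma^2\le(\rho^*)^2(1-\rho^*)D\le4D/27$.

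\textbf{The learning problem.} At step $t$ the agent plays $x_t=(s_t,a_t)$ and observes $s_{t+1}\sim P_{x_t}$. Its regret is
\[
\cR(T)=T\rho^*-\sum_{t=1}^Tr_{x_t}.
\]
The agent is given $T$ and $\delta\in(0,1/2]$. We write $\gamma=\log(2/\delta)$ and $\iota=\log(2T/\delta)$. The letter $C$ denotes absolute constants that may change from line to line.

\begin{definition}[Minimax regret at confidence $1-\delta$]
For a class $\cM$ of MDPs, $\cR^*(\cM,T,\delta)$ is the infimum of all $R$ such that some algorithm, possibly randomized, has $\PP(\cR(T)>R)\le\delta$ on every MDP in $\cM$.
\end{definition}

\section{Algorithm Description}

\subsection{Framework of EDB}

The algorithm takes an integer $m\ge4$, which sets the precision of the leading constant. Its other parameters are
\[
U=\lfloor T^{1/26}\rfloor,\quad n_0=U^{11},\quad \Delta=U^{-4},\quad \tau=\lceil U\sqrt T\rceil,\quad
\alpha_n=\frac{m+1}{n+m},\quad \ell_n=\log\frac{3m^2SAT}{n}.
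\]
Throughout its analysis we assume that, for a sufficiently large absolute constant $C_0$,
\begin{equation}\label{eq:burn}
T\ge(C_0\,mHSA\,\iota)^{26}.
\end{equation}
We use the following consequences freely, where $n_0\le n\le T$:
\begin{equation}\label{eq:sizes}
U\ge\tfrac12C_0\,mHSA\,\iota,\qquad U^{13}\le\sqrt T,\qquad \frac mn\le\alpha_n\le\frac{2m}n,\qquad 2\le\ell_n\le\iota,\qquad 81\alpha_n\ell_n\le\frac Un .
\end{equation}

\textbf{Weighted estimates:} Each pair $x$ has a count $N_x$, an estimate $\hat P_x$ and a bonus $b_x\ge0$, all initially zero. If the $n$-th visit to $x$ leads to $s'$, we set
\begin{equation}\label{eq:update}
\hat P_x\leftarrow(1-\alpha_n)\hat P_x+\alpha_n\mathbf 1_{s'},\qquad b_x\leftarrow(1-\alpha_n)b_x .
\end{equation}

\textbf{Short episodes:} Let $N_{k,x}$ be the count at the start of episode $k$. The pair $x$ is \emph{known} in this episode if $N_{k,x}\ge n_0$. The episode ends as soon as it has lasted $\tau$ steps, or the count of an unknown pair reaches $n_0$, or the count of a known pair is at least $(1+U^{-2})N_{k,x}$. We write $K$ for the number of episodes and $k(t)$ for the episode containing step $t$.

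\textbf{Planning:} For $h\in[0,U]^{\cS}$, put $Q_x(h)=U+1$ if $x$ is unknown. If $x$ is known and has count $n$, put
\begin{equation}\label{eq:Q}
Q_x(h)=r_x+\hat P_xh+b_x+\beta_x(h),\qquad \beta_x(h)=9\sqrt{\alpha_n\ell_n\big(V(\hat P_x,h)+1/m\big)} .
\end{equation}
A \emph{subsolution} is a pair $(\rho,h)$ with $\rho\le1$, $h\in[0,U]^{\cS}$, and $\rho+h(s)\le\max_aQ_{s,a}(h)$ for all $s$. Algorithm~\ref{alg:plan} finds a subsolution with the largest $\rho$, up to errors of $1/T$.

\subsection{Sharper Exploration by Depositing Bonuses}

The term $\beta_x$ does not depend on $\delta$, so it covers only ordinary fluctuations. Protection against rare events comes from $b_x$. After planning in episode $k$, we add $\alpha_{N_{k,x}}d_k$ to the bonus of every known pair. We call $d_k$ the \emph{deposit}.

The following informal calculation explains its size. Suppose that deposits arrive at rate $\lambda$ per step. Each pair then pays out about $\lambda T$ in bonuses. Lemmas~\ref{lem:main} and~\ref{lem:single} below suggest that underestimation costs about $\sigma^2\gamma/(2\lambda)$ in total. The sum $SA\lambda T+\sigma^2\gamma/(2\lambda)$ is minimized at $\lambda=\sigma\sqrt{\gamma/(2SAT)}$, where it equals $\sigma\sqrt{2SAT\gamma}$.

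\textbf{Choosing the deposit:} Since $\sigma$ is unknown, we use the smallest value that is compatible with the data. Given the planned gain $\rho_k$, let $\nu_k$ be the minimum of $\rho(1-\rho)sp(g)$ over $\rho\in\{0,\frac1T,\dots,1\}$ and $g\in[0,U]^{\cS}$, subject to
\begin{equation}\label{eq:program}
\rho\le\rho_k+\Delta,\qquad r_x+\hat P_xg-g(s)\le\rho+\Delta\quad\text{for all known }x=(s,a).
\end{equation}
For each $\rho$ this is a linear program. If there is no feasible point, put $\nu_k=0$. Then set
\begin{equation}\label{eq:deposit}
\hat\sigma_k^2=(1+1/m)^2\nu_k+2/m,\qquad d_k=\tau\hat\sigma_k\sqrt{\gamma/(2SAT)} .
\end{equation}

\begin{algorithm}[tb]
\caption{EDB: Explore with Deposited Bonuses}\label{alg:edb}
\textbf{Input:} $T$, $\delta$, $m$.
\begin{algorithmic}[1]
\FOR{episodes $k=1,2,\dots$, until $T$ steps have been played}
\STATE Form $Q$ by \eqref{eq:Q}. Set $(\rho_k,h_k)\leftarrow\mathrm{Plan}(Q)$ and $\pi_k(s)\in\arg\max_aQ_{s,a}(h_k)$.
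\STATE Compute $d_k$ by \eqref{eq:program} and \eqref{eq:deposit}.
\STATE Set $b_x\leftarrow b_x+\alpha_{N_{k,x}}d_k$ for every known $x$.
\STATE Play $\pi_k$ until the episode ends, updating the count and applying \eqref{eq:update} after each step.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tb]
\caption{Plan$(Q)$}\label{alg:plan}
\begin{algorithmic}[1]
\FOR{$\rho=1,1-\frac1T,\dots,0$}
\STATE $h\leftarrow U\mathbf 1$.
\WHILE{$\min h\ge0$ and some $s$ has $\rho+h(s)>\max_aQ_{s,a}(h)+1/T$}
\STATE $h(s)\leftarrow h(s)-1/T$ for one such $s$.
\ENDWHILE
\STATE If $\min h\ge0$, return $(\rho,h)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Total underestimation:} For the analysis, draw $T$ independent next states for each pair in advance and reveal one at each visit. Let $\hat P_x^{(n)}$ be the estimate formed from the first $n$ of them. Let $b_{k,x}$ be the bonus at the start of episode $k$, before the deposit. Define
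\[
v_x=\Big(1+\frac1m\Big)V(P_x,h^*)+\frac1m,\qquad c_{x,n}=\sqrt{\alpha_n\ell_nv_x},\qquad \xi_{x,n}=(P_x-\hat P^{(n)}_x)h^* .
\]
For a known pair, $y_{k,x}=\xi_{x,N_{k,x}}-b_{k,x}$ is the part of the estimation error that the bonus does not cover. Put $\bar y=1/(2m^2H)$, and let $\bar N_x$ be the count after $T$ steps.

\begin{lemma}[Main Lemma]\label{lem:main}
With probability at least $1-\delta/4$, both of the following hold:
\begin{align}
\sum_{k=1}^Kd_k\sum_x\frac{\big(y_{k,x}-\alpha_{N_{k,x}}d_k-4c_{x,N_{k,x}}\big)_+}{v_x}&\le\frac{\gamma+3}{2(1-m^{-1/2})^2},\label{eq:main1}\\
\sum_x\Big(\frac{3\,\xi_{x,\bar N_x}^2}{8\,\alpha_{\bar N_x}v_x}-\ell_{\bar N_x}\Big)_+&\le\gamma+3.\label{eq:main2}
\end{align}
In \eqref{eq:main1}, $x$ ranges over the known pairs with $y_{k,x}\le\bar y$. In \eqref{eq:main2}, it ranges over the pairs with $\bar N_x\ge n_0$ and $0\le\xi_{x,\bar N_x}\le\bar y$.
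\end{lemma}

\textbf{Variance carried by one pair:} Lemma~\ref{lem:main} measures each error in units of $v_x$. The next lemma converts these units into a loss of gain.

\begin{lemma}\label{lem:single}
Let $\cS'\subseteq\cS$. For $s\in\cS'$, let $p_s$ be a distribution on $\cS$, let $r_s\in[0,1]$, and write $\cD f(s)=p_sf-f(s)$. Let $\rho\in[0,1]$, $g\in\mathbb R^{\cS}$ and $e(s)\ge|r_s+\cD g(s)-\rho|$. For $u\in\cS'$ define
\[
\psi_u=\rho\,(g-g(u))_++(1-\rho)\,(g(u)-g)_+ .
\]
Then for every $s\in\cS'$,
\[
\II[s=u]\,V(p_s,g)\le sp(g)\big(\rho(1-\rho)+\cD\psi_u(s)+e(s)\big).
\]
\end{lemma}

To see what this means, apply it to the chain of $\pi^*$ with $(\rho,g,e)=(\rho^*,h^*,0)$ and average over a stationary distribution $\mu$. The term $\cD\psi_u$ averages to zero, so $\mu(u)V(p_u,h^*)\le\sigma^2$ for every state $u$.

\section{Main Results}

\begin{thm}[Regret bound, $H$ unknown]\label{thm:upper}
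There are absolute constants $C_0$ and $C$ with the following property. Let $m\ge4$ be an integer and $\delta\in(0,1/2]$. Take any weakly communicating MDP, any initial state, and any $H\ge\max\{1,sp(h^*)\}$. If $T$ satisfies \eqref{eq:burn}, then with probability at least $1-\delta$ the regret of EDB is bounded by
\[
\cR(T)\le\sqrt{2\rho^*(1-\rho^*)\,sp(h^*)\,SAT\log(2/\delta)}+C\sqrt{HSAT}\left(\sqrt{\frac{\log(2/\delta)}m}+\sqrt{m\log(mHSA)}\right).
\]
The running time is polynomial in $S$, $A$ and $T$, counting arithmetic operations and square roots at unit cost.
\end{thm}

With $m=4$ the bound is $O(\sqrt{HSAT\log(HSA/\delta)})$. With $m=\lceil\sqrt\gamma\rceil+3$, the second term is smaller than $\sqrt{HSAT\gamma}$ by a factor of order $\gamma^{-1/4}\sqrt{\log(\gamma HSA)}$. For example, for fixed $S,A,H$ and $\delta=1/T$, the regret is at most $(1/\sqrt2+o(1))\sqrt{HSAT\log T}$.

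Let $\cM^{\rm sp}_H$ be the class of weakly communicating MDPs with $S$ states, $A$ actions and $sp(h^*)\le H$. Our results hold whether this is required of one solution of \eqref{eq:bellman} or of all solutions. Let $\cM^{\rm diam}_D$ be the class with $S$ states, $A$ actions and diameter at most $D$.

\begin{thm}[Minimax regret]\label{thm:minimax}
Fix an even $S\ge2$ and $A\ge2$. Let $\delta_T\to0$ with $\log(1/\delta_T)=O(T^{1/27})$, and put
\[
\kappa_T(\cM)=\frac{\cR^*(\cM,T,\delta_T)}{\sqrt{SAT\log(1/\delta_T)}} .
\]
\textup{(i)} For every $H\ge1$,
\[
\sqrt{\frac{H-1/2}2}\le\liminf_{T\to\infty}\kappa_T(\cM^{\rm sp}_H)\le\limsup_{T\to\infty}\kappa_T(\cM^{\rm sp}_H)\le\sqrt{\frac H2}.
\]
\textup{(ii)} If $A\ge3$ and $D>\lceil\log_2S\rceil+1$, then
\[
\sqrt{\frac8{27}\Big(1-\frac2A\Big)\big(D-\lceil\log_2S\rceil-1\big)}\le\liminf_{T\to\infty}\kappa_T(\cM^{\rm diam}_D)\le\limsup_{T\to\infty}\kappa_T(\cM^{\rm diam}_D)\le\sqrt{\frac{8D}{27}}.
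\]
\end{thm}

In the range $H\ge20$ of \eqref{eq:zj}, the two sides of (i) differ by less than $1.3\%$. Letting the parameters grow gives the universal constants exactly.

\begin{corollary}[Optimal constants]\label{cor:const}
For every $c>1/\sqrt2$ there are an integer $m$ and a polynomial $p$ with the following property. For all $S$, $A$, $H\ge1$, $\delta\le1/2$ and $T\ge p(S,A,H,\log(1/\delta))$, and on every MDP in $\cM^{\rm sp}_H$, EDB satisfies
\[
\cR(T)\le c\sqrt{HSAT\log(T/\delta)}\qquad\text{with probability at least }1-\delta .
\]
For $c<1/\sqrt2$, no algorithm has this property with any polynomial. This remains so if $H$ is known, if $S,A,H\ge20$, and if $\log(T/\delta)$ is enlarged to $\log((SAT)^j/\delta)$ for a fixed $j$. The same statements hold with $D$, $\cM_D^{\rm diam}$ and $\sqrt{8/27}$ in place of $H$, $\cM_H^{\rm sp}$ and $1/\sqrt2$.
\end{corollary}

Theorem~\ref{thm:minimax} and Corollary~\ref{cor:const} are proved in Appendices~\ref{app:lower} and~\ref{app:cor}.

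Like \eqref{eq:zj}, these results concern long horizons. We have not optimized the threshold \eqref{eq:burn}, and it is much larger than that of \citet{zamir2026a}. The optimality statements are about high-probability regret, and they do not determine the constant for expected regret.

\section{Analysis of EDB (Proof of Theorem~\ref{thm:upper})}

We first list the events on which concentration fails. Outside these events the argument is deterministic. All lemmas are proved in the appendices.

\subsection{Probability of Bad Events}

Let $\cT$ be the set of steps at which a known pair is played. Write $P_t=P_{x_t}$ and
\[
\epsilon_t=P_th^*-h^*(s_{t+1}),\qquad f_t=h_{k(t)}-h^*+H\mathbf 1\in[0,2U]^{\cS},\qquad W=\sum_{t=1}^TV(P_t,f_t).
\]

\begin{definition}[Bad events]
$B_1$ is the event that, for some $x$, some $n_0\le n\le T$ and some $f\in\mathbb R^{\cS}$,
\[
|(\hat P^{(n)}_x-P_x)f|>\sqrt{U\,V(P_x,f)/n}+U\,sp(f)/(2n).
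\]
$B_2$ is the event that $|\xi_{x,n'}-\xi_{x,n}|>n^{-1/2}$ for some $x$ and some $n_0\le n\le n'\le\min\{T,(1+U^{-2})n\}$. $B_3$ is the event that \eqref{eq:main1} or \eqref{eq:main2} fails. $B_4$ is the event that one of the following four inequalities fails:
\begin{align}
\sum_{t=1}^TV(P_t,h^*)&\le3HT, & -\sum_{t\in\cT}\epsilon_t&\le6\sqrt{HT\gamma},\label{eq:B4a}\\
\sum_{t\in\cT}\big(P_tf_t-f_t(s_{t+1})\big)&\le\frac W{U^3}+3U^3\gamma, & \sum_{t=1}^T\big(P_tf_t^2-f_t(s_{t+1})^2\big)&\le16U^2\sqrt{T\gamma}.\label{eq:B4b}
\end{align}
The good event $G$ is the complement of $B_1\cup B_2\cup B_3\cup B_4$.
\end{definition}

\begin{lemma}\label{lem:good}
$\PP(G)\ge1-\delta$.
\end{lemma}

\subsection{Regret on the Good Event}

Assume that $G$ holds. For $t\in\cT$, let $n_t$, $\hat P_t$, $b_t$ and $\beta_t$ be the values of $N_{x_t}$, $\hat P_{x_t}$, $b_{x_t}$ and $\beta_{x_t}(h_{k(t)})$ at the planning step of episode $k(t)$. The output of the planner satisfies
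\begin{equation}\label{eq:step}
\rho_{k(t)}+h_{k(t)}(s_t)\le r_{x_t}+\hat P_th_{k(t)}+b_t+\beta_t+1/T\qquad(t\in\cT).
\end{equation}
There are at most $SAn_0$ other steps. For those we use $\rho_{k(t)}-r_{x_t}\le U+1+h_{k(t)}(s_{t+1})-h_{k(t)}(s_t)$. The differences $h_k(s_{t+1})-h_k(s_t)$ sum to at most $U$ in each episode. By Lemma~\ref{lem:count} and \eqref{eq:sizes}, $KU+(U+1)SAn_0+1\le3\sqrt T$. Therefore
\begin{equation}\label{eq:decomp}
\begin{aligned}
\cR(T)\le{}&3\sqrt T+\underbrace{\sum_{t=1}^T(\rho^*-\rho_{k(t)})_+}_{\term1}+\underbrace{\sum_{t\in\cT}b_t}_{\term2}
+\underbrace{\sum_{t\in\cT}\big(\hat P_th^*-h^*(s_{t+1})\big)}_{\term3}\\
&+\underbrace{\sum_{t\in\cT}\big(\beta_t+\hat P_tf_t-f_t(s_{t+1})\big)}_{\term4}.
\end{aligned}
\end{equation}
Put $\bar\sigma=\sigma+2\sqrt{H/m}\le\frac32\sqrt H$ and $\ell=\log(mHSA)$. The first two terms each contribute half of the leading constant.

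\textbf{Term $\term1$:} We use Lemma~\ref{lem:single} to perturb $h^*$ into a subsolution, and Lemma~\ref{lem:main} to sum the resulting losses of gain.

\begin{lemma}\label{lem:t1}
On $G$, we have $\hat\sigma_k\le\bar\sigma$ for all $k$, and
\[
\term1\le1+\frac{1+3/\gamma}{(1-m^{-1/2})^2}\;\bar\sigma\sqrt{SAT\gamma/2}.
\]
\end{lemma}

\textbf{Term $\term2$:} A pair pays out little more than it has received.

\begin{lemma}\label{lem:t2}
On $G$, $\term2\le(1+1/m)^3\,\bar\sigma\sqrt{SAT\gamma/2}$.
\end{lemma}

\textbf{Term $\term3$:} The weighted estimates follow the observed transitions even when these are atypical. This gains a factor $m^{-1/2}$ in the dependence on $\gamma$.

\begin{lemma}\label{lem:t3}
On $G$, $\term3\le C\sqrt{HT\gamma/m}+C\sqrt{HSAT\ell}$.
\end{lemma}

\textbf{Term $\term4$:} The difference $h_k-h^*$ has small total variance along the trajectory. The main contribution comes from $\beta_t$, whose confidence level does not involve $\delta$.

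\begin{lemma}\label{lem:t4}
On $G$, $\term4\le C\sqrt{mHSAT\ell}$.
\end{lemma}

For $m\ge4$, both $(1-m^{-1/2})^{-2}$ and $(1+1/m)^3$ are at most $1+6/\sqrt m$. Since $\gamma\ge1$, Lemmas~\ref{lem:t1} and~\ref{lem:t2} give
\[
\term1+\term2\le\sigma\sqrt{2SAT\gamma}+C\sqrt{HSAT}\big(\sqrt{\gamma/m}+1\big).
\]
Together with \eqref{eq:decomp} and Lemmas~\ref{lem:good}, \ref{lem:t3} and~\ref{lem:t4}, this proves the regret bound. Each episode needs $O(SUT^2)$ iterations of Algorithm~\ref{alg:plan} and at most $T+1$ linear programs of polynomial size. This gives the running time and completes the proof of Theorem~\ref{thm:upper}.

\section{Conclusion}

The optimal universal constant in high-probability regret bounds for average-reward MDPs is $1/\sqrt2$ in terms of the bias span and $\sqrt{8/27}$ in terms of the diameter. One polynomial-time algorithm attains both without knowing either parameter. Both constants come from the quantity $\rho^*(1-\rho^*)sp(h^*)$, which bounds the rate at which a single pair contributes variance under an optimal policy. It remains open to attain them after a short burn-in, and to find the constant for expected regret.

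\newpage
\appendix

\noindent\textbf{Organization.} Appendix~\ref{app:basic} collects elementary facts. Appendix~\ref{app:upper} proves Lemmas~\ref{lem:main}--\ref{lem:t4}. Appendices~\ref{app:lower} and~\ref{app:cor} prove Theorem~\ref{thm:minimax} and Corollary~\ref{cor:const}.

\section{Basic Lemmas}\label{app:basic}

\begin{lemma}[Martingales]\label{lem:mart}
Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le c$, and fix $0<\theta\le1/c$. With probability at least $1-\delta/10$,
\[
\sum_tX_t\le\theta\sum_t\EE[X_t^2\mid\mathcal F_{t-1}]+3\gamma/\theta .
\]
If $\gamma\le T$ and $\theta=\sqrt{\gamma/T}/c$, the right side is at most $4c\sqrt{T\gamma}$.
\end{lemma}
\begin{proof}
Since $e^u\le1+u+u^2$ for $|u|\le1$, the variable $\exp(\theta\sum_tX_t-\theta^2\sum_t\EE[X_t^2\mid\mathcal F_{t-1}])$ has mean at most one. Apply Markov's inequality and $\log(10/\delta)\le3\gamma$.
\end{proof}

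For $n\ge0$ define
\[
w_n=\binom{n+m-1}{m},\qquad G_n=\sum_{j=1}^nw_j=\binom{n+m}{m+1},\qquad \Sigma_n=\sum_{j=1}^nw_j^2 .
\]
All three vanish at $n=0$, and $w_n$ is increasing. We have $\alpha_n=w_n/G_n$ and $1-\alpha_n=G_{n-1}/G_n$. Hence $\hat P_x^{(n)}$ gives weight $w_j/G_n\le\alpha_n$ to the $j$-th sample.

\begin{lemma}[Weights]\label{lem:weights}
For $n\ge1$:
\begin{enumerate}
\item[(a)] $\Sigma_n\le w_nG_n\le2\Sigma_n$. In particular $\Sigma_n/G_n^2\le\alpha_n$.
\item[(b)] If $n\ge n_0$, then $w_nG_n\ge(2-1/m)\Sigma_n$.
\item[(c)] $w_n\sum_{j\ge n}1/G_j=1+1/m$.
\item[(d)] If $n'\ge n$, then $\Sigma_{n'}/\Sigma_n\le2(n'/n)^{2m+1}$. If also $n'\le(1+U^{-2})n$, then $G_{n'}/G_n\le1+4m/U^2\le1+1/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $w_{j-1}=w_j\frac{j-1}{j+m-1}$ and $G_{j-1}=w_j\frac{j-1}{m+1}$. These give $w_jG_j-w_{j-1}G_{j-1}=w_j^2+\frac m{m+1}w_jw_{j-1}$, so
\[
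w_nG_n=\Sigma_n+\frac m{m+1}\sum_{j\le n}w_jw_{j-1}.
\]
The last sum lies between $\Sigma_n-w_n^2$ and $\Sigma_n$, which proves (a). By (a), $w_n^2=\alpha_nw_nG_n\le2\alpha_n\Sigma_n$. Thus $w_nG_n\ge(2-\frac1{m+1}-2\alpha_n)\Sigma_n$, and (b) follows because $2\alpha_{n_0}\le\frac1{m(m+1)}$. For (c), sum the identity $\frac1{w_j}-\frac1{w_{j+1}}=\frac m{(m+1)G_j}$. For (d), use (a) and the bounds $w_{n'}/w_n\le(n'/n)^m$ and $G_{n'}/G_n\le(n'/n)^{m+1}$.
\end{proof}

\begin{lemma}[Planning]\label{lem:plan}
Algorithm~\ref{alg:plan} returns $\rho_k\in[0,1]$ and $h_k\in[0,U]^{\cS}$ with $\rho_k+h_k(s)\le\max_aQ_{s,a}(h_k)+1/T$ for all $s$. Every subsolution $(\rho',h')$ satisfies $\rho_k\ge\rho'-1/T$.
\end{lemma}
\begin{proof}
If the algorithm reaches $\rho=0$, it returns $h=U\mathbf 1$ at once. So it always returns, and the first claim is its stopping rule.

Each $Q_x$ is nondecreasing on $[0,U]^{\cS}$. Indeed, for a known pair,
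\[
\frac{\partial Q_x(h)}{\partial h(s')}=\hat P_x(s')\Bigg(1+9\sqrt{\alpha_n\ell_n}\,\frac{h(s')-\hat P_xh}{\sqrt{V(\hat P_x,h)+1/m}}\Bigg)\ge\hat P_x(s')\big(1-U\sqrt{mU/n_0}\big)\ge0 .
\]
Consider the inner loop for a grid value $\rho\le\rho'$. Initially $h\ge h'$. This inequality is preserved, because a decreased coordinate satisfies
\[
h(s)-1/T>\max_aQ_{s,a}(h)-\rho\ge\max_aQ_{s,a}(h')-\rho'\ge h'(s).
\]
So the algorithm never rejects a grid value $\rho\le\rho'$. This proves the second claim, which is trivial if $\rho'<0$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
We have $K\le2\sqrt T/U$ and $K\tau\le(1+1/m)T$. The $j$-th visit to a pair belongs to $\cT$ exactly when $j>n_0$. If this visit is step $t\in\cT$, then $n_t\le j-1\le(1+U^{-2})n_t$. Moreover,
\[
\sum_{t\in\cT}n_t^{-1/2}\le3\sqrt{SAT},\qquad\sum_{t\in\cT}n_t^{-1}\le U .
\]
\end{lemma}
\begin{proof}
At most $T/\tau$ episodes last $\tau$ steps. The count of a given pair ends at most $1+2U^2\log T$ episodes. Allowing for the last episode, $K\le T/\tau+U^3$. This gives both bounds on $K$. The statements about visits follow from the stopping rule. They imply $n_t\ge j/2$, so the two sums are at most $2\sqrt2\sum_x\bar N_x^{1/2}\le3\sqrt{SAT}$ and $2SA(1+\log T)\le U$.
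\end{proof}

\begin{lemma}[Diameter]\label{lem:diam}
Suppose the diameter is at most $D$, $c\ge0$, and $f(s)\ge P_{s,a}f-c$ for all $(s,a)$. Then $sp(f)\le cD$. In particular $sp(h^*)\le\rho^*D$.
\end{lemma}
\begin{proof}
Under any policy, $f(s_t)-ct$ is a supermartingale with bounded increments. Start at $s$, follow a fastest policy to $s'$, and stop on arrival. Optional stopping gives $f(s)\ge f(s')-cD$. By \eqref{eq:bellman} and $r\ge0$, the hypothesis holds for $f=h^*$ and $c=\rho^*$.
\end{proof}

\section{Proofs for the Analysis of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\epsilon_{x,j}=P_xh^*-h^*(s')$, where $s'$ is the $j$-th sample of $x$. These variables are independent and centered. Each has variance $V(P_x,h^*)$ and lies in an interval of length $H$. With $\xi_{x,0}=0$,
\begin{equation}\label{eq:xi}
\xi_{x,n}=(1-\alpha_n)\xi_{x,n-1}+\alpha_n\epsilon_{x,n}=\frac1{G_n}\sum_{j\le n}w_j\epsilon_{x,j}.
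\end{equation}

\subsection{Proof of Lemma~\ref{lem:main}}

Fix a pair $x$ and write $v=v_x$. Let $\theta_0=(v\Sigma_T)^{-1/2}$. Let $\mu$ be the probability measure on $[\theta_0,\infty)$ with $\mu([\theta,\infty))=(\theta_0/\theta)^{1/(m+1)}$. For $0\le n\le T$ and $y\in\mathbb R$, define the potential
\[
F_x(n,y)=1+\frac1{SA}\int\II\Big[\theta w_n\le\frac1{mH}\Big]\exp\Big(\theta G_ny-\frac{\theta^2v\Sigma_n}2\Big)\mu(d\theta).
\]
The function $y\mapsto\log F_x(n,y)$ is nonnegative, nondecreasing and convex. Also $F_x(0,y)=1+1/(SA)$.

\textbf{Step 1: a visit does not increase the potential in expectation.} For $|u|\le1$ we have $e^u\le1+u+(1+|u|)u^2/2$. So if $\theta w_{n+1}\le1/(mH)$, then $\EE\exp(\theta w_{n+1}\epsilon_{x,n+1})\le\exp(\theta^2w_{n+1}^2v/2)$. Moreover,
\[
G_{n+1}\big((1-\alpha_{n+1})y+\alpha_{n+1}\epsilon_{x,n+1}\big)=G_ny+w_{n+1}\epsilon_{x,n+1},
\]
and the indicator in $F_x$ is nonincreasing in $n$. Hence, for every $y$ and every $n<T$,
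\begin{equation}\label{eq:super}
\EE\,F_x\big(n+1,(1-\alpha_{n+1})y+\alpha_{n+1}\epsilon_{x,n+1}\big)\le F_x(n,y).
\end{equation}

\textbf{Step 2: the size of the potential.} Let $n_0\le n\le T$ and $0\le y\le\bar y$, and put $z=G_ny/\sqrt{v\Sigma_n}$. We claim that
\begin{equation}\label{eq:Flow}
\log F_x(n,y)\ge(1-1/m)z^2/2-\ell_n .
\end{equation}
For $z<2$ the right side is negative, so assume $z\ge2$. Substitute $u=\theta\sqrt{v\Sigma_n}$. The exponent becomes $uz-u^2/2$. Under $\mu$, the variable $u$ has density $\frac1{m+1}u_0^{1/(m+1)}u^{-1-1/(m+1)}$ on $[u_0,\infty)$, where $u_0=\sqrt{\Sigma_n/\Sigma_T}\le1$. Lemma~\ref{lem:weights}(d) gives $u_0^{1/(m+1)}\ge2^{-1/4}n/T$.

For $u\in[z-1,z]$ the indicator equals one, because
\[
\theta w_n\le\frac{w_nG_n\,y}{v\Sigma_n}\le\frac{2y}v\le2m\bar y=\frac1{mH}.
\]
On this interval the exponent is at least $(z^2-1)/2$. Integrating over it gives
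\[
F_x(n,y)\ge\frac n{4mSAT}\,z^{-2}e^{z^2/2}.
\]
Now \eqref{eq:Flow} follows from $\log z^2\le z^2/(2m)+\log(2m/e)$ and $8/e<3$.

\textbf{Step 3: the slope of the potential.} Keep the assumptions of Step 2. Write $F_x(n,y)=\int e^{uz-u^2/2}\omega(du)$, where $\omega$ includes a unit atom at $u=0$ and has total mass at most $2$. Let $\tilde\omega$ be the probability measure proportional to $e^{uz-u^2/2}\omega(du)$, and let $\bar u\ge0$ be its mean. By Jensen's inequality,
\[
\frac2{F_x(n,y)}\ge\int e^{-uz+u^2/2}\,\tilde\omega(du)\ge e^{-\bar uz+\bar u^2/2}.
\]
Thus $\log F_x(n,y)\le\log2+z^2/2-(z-\bar u)^2/2$. Comparing with \eqref{eq:Flow} gives $(z-\bar u)^2\le z^2/m+4\ell_n$. Since $m\ge4$, it follows that
\[
\bar u\ge(1-m^{-1/2})\big(z-4\sqrt{\ell_n}\big)_+ .
\]
We have $\partial_y\log F_x(n,y)=\bar uG_n/\sqrt{v\Sigma_n}$. Using Lemma~\ref{lem:weights}(a) and then (b),
\begin{equation}\label{eq:slope}
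\alpha_n\,\partial_y\log F_x(n,y)\ge(1-m^{-1/2})\frac{w_nG_n}{\Sigma_n}\,\frac{(y-4c_{x,n})_+}{v}\ge2(1-m^{-1/2})^2\,\frac{(y-4c_{x,n})_+}{v}.
\end{equation}
This also holds for $y<0$, where the right side is zero.

\textbf{Step 4: all pairs together.} During the run, let $y_x=\xi_{x,N_x}-b_x$ and $\Phi=\sum_x\log F_x(N_x,y_x)\ge0$. A deposit lowers $y_x$ by $\alpha_{N_x}d_k$ for each known pair, so it cannot raise $\Phi$. Let $J$ be the total decrease of $\Phi$ caused by the deposits made so far.

Deposits leave $e^{\Phi+J}$ unchanged. A visit changes only the term of the visited pair. By \eqref{eq:update}, \eqref{eq:xi} and \eqref{eq:super}, it does not increase $e^{\Phi+J}$ in conditional expectation given the past trajectory. The initial value is $(1+1/(SA))^{SA}\le e$. By Markov's inequality, with probability at least $1-\delta/8$ the final values satisfy
\[
J\le\Phi+J\le\log(8e/\delta)\le\gamma+3 .
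\]
By convexity, the deposit to $x$ in episode $k$ contributes at least $\alpha_nd_k\,\partial_y\log F_x(n,y_{k,x}-\alpha_nd_k)$ to $J$, where $n=N_{k,x}$. Applying \eqref{eq:slope} to the pairs with $y_{k,x}\le\bar y$ proves \eqref{eq:main1}.

By \eqref{eq:xi} and \eqref{eq:super}, the process $\prod_xF_x(N_x,\xi_{x,N_x})$ is also a supermartingale. Hence $\sum_x\log F_x(\bar N_x,\xi_{x,\bar N_x})\le\gamma+3$ with probability at least $1-\delta/8$. Every summand is nonnegative. In \eqref{eq:Flow} we have $z^2\ge y^2/(\alpha_nv)$ and $(1-1/m)/2\ge3/8$. This proves \eqref{eq:main2}. \qed

\subsection{Proof of Lemma~\ref{lem:single}}

Put $d=\cD g(s)$. Since $r_s\in[0,1]$, we have $\rho-1-e(s)\le d\le\rho+e(s)$. Therefore
\begin{equation}\label{eq:drift}
\min\{\rho d,\,-(1-\rho)d\}\ge-\rho(1-\rho)-e(s).
\end{equation}
The function $\psi_u$ is the pointwise maximum of $\rho(g-g(u))$ and $-(1-\rho)(g-g(u))$. Bounding it below by whichever of the two is active at $s$ gives $\cD\psi_u(s)\ge\min\{\rho d,-(1-\rho)d\}$. With \eqref{eq:drift}, this settles the case $s\ne u$.

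For $s=u$, let $a_+=p_u(g-g(u))_+$ and $a_-=p_u(g(u)-g)_+$, so that $d=a_+-a_-$. Then
\[
\cD\psi_u(u)=\rho a_++(1-\rho)a_-=a_+-(1-\rho)d=a_-+\rho d .
\]
By \eqref{eq:drift}, $\rho(1-\rho)+\cD\psi_u(u)+e(u)\ge\max\{a_+,a_-\}$. Finally,
\[
V(p_u,g)\le p_u(g-g(u))^2\le(\max g-g(u))\,a_++(g(u)-\min g)\,a_-\le sp(g)\max\{a_+,a_-\}.
\]
The last two inequalities prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

\textbf{Event $B_1$.} Let $\iota'=\log(16S^2AT/\delta)\le C\iota$. The weights in $\hat P_x^{(n)}$ are at most $\alpha_n$, and so is the sum of their squares. By Bernstein's inequality and a union bound, with probability at least $1-\delta/8$,
\[
|\hat P_x^{(n)}(s')-P_x(s')|\le\sqrt{2P_x(s')\alpha_n\iota'}+\alpha_n\iota'\qquad\text{for all }x,\ s'\text{ and }n_0\le n\le T .
\]
Multiply by $|f(s')-P_xf|$, sum over $s'$, and apply the Cauchy--Schwarz inequality. This gives
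\[
|(\hat P_x^{(n)}-P_x)f|\le\sqrt{2S\alpha_n\iota'\,V(P_x,f)}+S\alpha_n\iota'\,sp(f)
\]
for all $f$ simultaneously. Since $2S\alpha_n\iota'\le U/n$, we get $\PP(B_1)\le\delta/8$.

\textbf{Event $B_2$.} By \eqref{eq:xi}, $\xi_{x,n'}-\xi_{x,n}$ is a linear combination of the $\epsilon_{x,j}$. For $j\le n$, the coefficient has absolute value at most $(4m/U^2)w_j/G_n$ by Lemma~\ref{lem:weights}(d). There are at most $n/U^2$ other coefficients, and each is at most $\alpha_n$. The sum of their squares is therefore at most
\[
16m^2U^{-4}\alpha_n+nU^{-2}\alpha_n^2\le5m^2/(U^2n).
\]
Hoeffding's inequality bounds the failure probability for a given $(x,n,n')$ by $2\exp(-2U^2/(5m^2H^2))\le\delta/(8SAT^2)$. Hence $\PP(B_2)\le\delta/8$.

\textbf{Event $B_3$.} Lemma~\ref{lem:main} gives $\PP(B_3)\le\delta/4$.

\textbf{Event $B_4$.} We apply Lemma~\ref{lem:mart} five times. Note that $f_t$ and the event $\{t\in\cT\}$ are determined before $s_{t+1}$ is revealed. The first two applications give
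\[
\sum_{t=1}^T\big(P_t(h^*)^2-h^*(s_{t+1})^2\big)\le4H^2\sqrt{T\gamma},\qquad-\sum_{t=1}^T\epsilon_t\le4H\sqrt{T\gamma}.
\]
Let $u_t=h^*(s_t)-P_th^*$, which is at least $-1$ by \eqref{eq:bellman}. Then
\[
V(P_t,h^*)=P_t(h^*)^2-h^*(s_t)^2+u_t\big(h^*(s_t)+P_th^*\big)\le P_t(h^*)^2-h^*(s_t)^2+2H(u_t+1).
\]
Summing and telescoping gives $\sum_tV(P_t,h^*)\le2HT+15H^2\sqrt{T\gamma}\le3HT$. Given this, a third application with $\theta=\sqrt{\gamma/(HT)}$ yields the second inequality in \eqref{eq:B4a}. The two inequalities in \eqref{eq:B4b} follow with $\theta=U^{-3}$ and $\theta=\sqrt{\gamma/T}/(4U^2)$, respectively. So $\PP(B_4)\le\delta/2$, and the four probabilities sum to at most $\delta$. \qed

\medskip
We record three consequences of $G$. For $n_0\le n\le T$, $f\in\mathbb R^{\cS}$ and $h\in[0,U]^{\cS}$,
\begin{equation}\label{eq:crude}
|(\hat P_x^{(n)}-P_x)f|\le sp(f)\sqrt{U/n}\le sp(f)\,U^{-5},\qquad|V(\hat P_x^{(n)},h)-V(P_x,h)|\le U^{-3}.
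\end{equation}
The first bound uses $V(P_x,f)\le sp(f)^2/4$. The second follows from the first, because $V(p,h)=\min_{c\in[0,U]}p(h-c)^2$. Since bonuses are nonnegative, we also have
\begin{equation}\label{eq:ysmall}
|\xi_{x,n}|\le HU^{-5}\le\bar y\quad(n_0\le n\le T),\qquad y_{k,x}\le HU^{-5}\quad(x\text{ known}).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:t1}}

Fix an episode $k$. For a known pair $x$, define
\[
z_{k,x}=\big(y_{k,x}-5c_{x,N_{k,x}}\big)_+/v_x .
\]
By \eqref{eq:ysmall}, $z_{k,x}\le mHU^{-5}$.

\textbf{Step 1: the bound on $\hat\sigma_k$.} By \eqref{eq:bellman} and \eqref{eq:ysmall}, $(\rho^*-HU^{-5},h^*)$ is a subsolution. Lemma~\ref{lem:plan} gives $\rho_k\ge\rho^*-HU^{-5}-1/T$. Since $HU^{-5}+2/T\le\Delta$, the point $\rho=\lceil T\rho^*\rceil/T$, $g=h^*$ satisfies \eqref{eq:program}. Thus $\nu_k\le\sigma^2+H/T$, and $\hat\sigma_k^2\le\sigma^2+4H/m\le\bar\sigma^2$.

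In the next two steps we prove
\begin{equation}\label{eq:deficit}
(\rho^*-\rho_k)_+\le\hat\sigma_k^2\sum_{x\text{ known}}z_{k,x}+1/T .
\end{equation}
We may assume that $\rho_k<\rho^*$. Let $\cS'$ be the set of states $s$ for which $(s,\pi^*(s))$ is known. For $s\in\cS'$, write $p_s$, $r_s$, $v_s$ and $z_s$ for the values of $P_x$, $r_x$, $v_x$ and $z_{k,x}$ at this pair. Define $\cD$ as in Lemma~\ref{lem:single}, so that $r_s+\cD h^*(s)=\rho^*$.

\textbf{Step 2: a drift inequality for $v_s$.} Let $(\rho,g)$ attain $\nu_k$, and let $f=h^*-g+U\mathbf 1\in[0,2U]^{\cS}$. By \eqref{eq:program} and \eqref{eq:crude}, we have $\rho\le\rho^*+\Delta$ and $r_s+\cD g(s)\le\rho+2\Delta$ for $s\in\cS'$. Since $r_s+\cD g(s)=\rho^*-\cD f(s)$, it follows that
\[
\cD f(s)\ge-3\Delta,\qquad-\Delta-\cD f(s)\le r_s+\cD g(s)-\rho\le2\Delta .
\]
So Lemma~\ref{lem:single} applies with $e=\cD f+5\Delta$. For $s,u\in\cS'$ it gives
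\begin{equation}\label{eq:varg}
\II[s=u]\,V(p_s,g)\le\nu_k+5U\Delta+sp(g)\,\cD(\psi_u+f)(s).
\end{equation}
Next, $\cD(f^2)(s)=V(p_s,f)+(p_sf)^2-f(s)^2\ge V(p_s,f)+2f(s)\cD f(s)$. Hence
\begin{equation}\label{eq:varf}
V(p_s,f)\le\cD(f^2)(s)+12U\Delta .
\end{equation}
We also have $V(p_s,h^*)\le(1+1/m)V(p_s,g)+(m+1)V(p_s,f)$. Define
\[
\Psi_u=(1+1/m)^2\,sp(g)\,(\psi_u+f)+(1+1/m)(m+1)f^2,
\]
which takes values in $[0,8mU^2]$. Combining \eqref{eq:varg} and \eqref{eq:varf}, and using $CmU\Delta\le1/m$, we obtain
\begin{equation}\label{eq:cert}
\II[s=u]\,v_s\le(1+1/m)^2\nu_k+1/m+CmU\Delta+\cD\Psi_u(s)\le\hat\sigma_k^2+\cD\Psi_u(s)\qquad(s,u\in\cS').
\end{equation}

\textbf{Step 3: a subsolution.} Let $Z=\sum_{u\in\cS'}z_u$, $\phi=\sum_{u\in\cS'}z_u\Psi_u$ and $h=h^*+\phi$. Then $0\le\phi\le8Sm^2HU^{-3}\le1/U$, so $h\in[0,U]^{\cS}$. Multiplying \eqref{eq:cert} by $z_u$ and summing over $u$ gives
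\[
\cD\phi(s)\ge z_sv_s-\hat\sigma_k^2Z\qquad(s\in\cS').
\]
Fix $s\in\cS'$, and let $x=(s,\pi^*(s))$ and $n=N_{k,x}$. By \eqref{eq:crude} and \eqref{eq:sizes}, $|(\hat P_x^{(n)}-P_x)\phi|\le n^{-1/2}\le c_{x,n}$. Furthermore,
\[
V(\hat P_x^{(n)},h)\ge V(P_x,h)-U^{-3}\ge V(P_x,h^*)-\frac H{2U}-U^{-3}\ge V(P_x,h^*)-\frac1{2m}.
\]
Hence $V(\hat P_x^{(n)},h)+1/m\ge v_x/2$, and $\beta_x(h)\ge6c_{x,n}$. Therefore
\begin{align*}
Q_x(h)-h(s)&=\rho^*-y_{k,x}+\cD\phi(s)+(\hat P_x^{(n)}-P_x)\phi+\beta_x(h)\\
&\ge\rho^*-(y_{k,x}-5c_{x,n})+z_sv_s-\hat\sigma_k^2Z\ \ge\ \rho^*-\hat\sigma_k^2Z .
\end{align*}
For $s\notin\cS'$ we have $Q_{s,\pi^*(s)}(h)-h(s)\ge1$. Thus $(\rho^*-\hat\sigma_k^2Z,h)$ is a subsolution, and Lemma~\ref{lem:plan} gives \eqref{eq:deficit}.

\textbf{Step 4: summation.} By Step 1, $d_k\le3U\sqrt{H\gamma}\le U^2$. For $n\ge n_0$ this gives $\alpha_nd_k^2\le2mU^{-7}\le1/m$, and hence $\alpha_nd_k\le c_{x,n}$. By \eqref{eq:ysmall}, every known pair appears in \eqref{eq:main1}. Therefore
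\[
\sum_kd_k\sum_{x\text{ known}}z_{k,x}\le\frac{\gamma+3}{2(1-m^{-1/2})^2}.
\]
Each episode has at most $\tau$ steps, and $\tau\hat\sigma_k^2\le\bar\sigma d_k\sqrt{2SAT/\gamma}$ by \eqref{eq:deposit}. Summing \eqref{eq:deficit} over all steps yields
\[
\term1\le1+\bar\sigma\sqrt{\frac{2SAT}\gamma}\cdot\frac{\gamma+3}{2(1-m^{-1/2})^2},
\]
which is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:t2}}

Consider the deposit to a known pair $x$ in episode $k'$, and let $n=N_{k',x}$. By \eqref{eq:update}, it contributes $d_{k'}w_n/G_{N_{k,x}}$ to $b_{k,x}$ for each $k>k'$. Suppose that visit number $j+1$ to $x$ occurs in such an episode $k$. Then $j\ge n$, and $G_j\le(1+1/m)G_{N_{k,x}}$ by Lemmas~\ref{lem:count} and~\ref{lem:weights}(d). By Lemma~\ref{lem:weights}(c), the total contribution of this deposit to $\term2$ is at most
\[
(1+1/m)\,d_{k'}w_n\sum_{j\ge n}1/G_j=(1+1/m)^2d_{k'} .
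\]
Summing over pairs and episodes gives $\term2\le(1+1/m)^2SA\cdot K\tau\bar\sigma\sqrt{\gamma/(2SAT)}$. The lemma follows from $K\tau\le(1+1/m)T$. \qed

\subsection{Proof of Lemma~\ref{lem:t3}}

In this proof and the next, sums over $x$ are restricted to pairs with $\bar N_x\ge n_0$. By \eqref{eq:B4a}, $\sum_x\bar N_xv_x\le4HT$. We first show that
\begin{equation}\label{eq:Gamma}
\sum_x\sqrt{\bar N_xv_x\ell_{\bar N_x}}\le C\sqrt{HSAT\ell}.
\end{equation}
Let $n_1=T/(HSA)$, so that $\ell_{n_1}=\log(3m^2HS^2A^2)\le3\ell$. By the Cauchy--Schwarz inequality, the pairs with $\bar N_x\ge n_1$ contribute at most $\sqrt{4HSAT\ell_{n_1}}$. For the other pairs, note that $v_x\le H^2$ and that $n\ell_n$ is increasing on $(0,T]$. They contribute at most $SA\sqrt{n_1H^2\ell_{n_1}}=\sqrt{HSAT\ell_{n_1}}$. This proves \eqref{eq:Gamma}.

If $t\in\cT$ is the $j$-th visit to $x$, then $\hat P_th^*-h^*(s_{t+1})=\epsilon_{x,j}-\xi_{x,n_t}$. Since $B_2$ does not occur, Lemma~\ref{lem:count} gives
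\[
\term3\le3\sqrt{SAT}+\sum_x\sum_{j=n_0+1}^{\bar N_x}(\epsilon_{x,j}-\xi_{x,j-1}).
\]
The recursion \eqref{eq:xi} can be rewritten as
\[
m(\epsilon_{x,j}-\xi_{x,j-1})=(j+m)\xi_{x,j}-(j-1+m)\xi_{x,j-1}-\epsilon_{x,j}.
\]
We telescope, and use $SA(n_0+m)H\le\sqrt T$ and \eqref{eq:B4a}, to get
\[
\term3\le4\sqrt{SAT}+\frac6m\sqrt{HT\gamma}+\sum_x\frac{\bar N_x+m}m\,(\xi_{x,\bar N_x})_+ .
\]
Let $\Lambda_x$ be the summand in \eqref{eq:main2} if $\xi_{x,\bar N_x}\ge0$, and zero otherwise. By \eqref{eq:main2} and \eqref{eq:ysmall}, $\sum_x\Lambda_x\le\gamma+3$. For $n=\bar N_x$ we have $(\xi_{x,n})_+^2\le\frac83\alpha_nv_x(\Lambda_x+\ell_n)$, and hence
\[
\frac{n+m}m\,(\xi_{x,n})_+\le5\sqrt{nv_x(\Lambda_x+\ell_n)/m}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Gamma}, these terms sum to at most $10\sqrt{HT(\gamma+3)/m}+C\sqrt{HSAT\ell}$. \qed

\subsection{Proof of Lemma~\ref{lem:t4}}

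\textbf{Step 1: the total variance $W$.} Write
\[
V(P_t,f_t)=\big[P_tf_t^2-f_t(s_{t+1})^2\big]+\big[f_t(s_{t+1})^2-f_t(s_t)^2\big]+\big[f_t(s_t)^2-(P_tf_t)^2\big].
\]
The first bracket is controlled by \eqref{eq:B4b}, and the second telescopes within each episode. Thus
\begin{equation}\label{eq:W}
W\le16U^2\sqrt{T\gamma}+4U^2K+4U\sum_{t=1}^T\big(f_t(s_t)-P_tf_t\big)_+ .
\end{equation}
For $t\in\cT$, combine \eqref{eq:step} with the inequality $h^*(s_t)-P_th^*\ge r_{x_t}-\rho^*$. This gives
\[
f_t(s_t)-P_tf_t\le\rho^*-\rho_{k(t)}+b_t+\beta_t+(\hat P_t-P_t)h_{k(t)}+1/T .
\]
By \eqref{eq:sizes} and \eqref{eq:crude}, both $\beta_t$ and $|(\hat P_t-P_t)h_{k(t)}|$ are at most $U\sqrt{U/n_t}$. Each step outside $\cT$ contributes at most $2U$ to the sum in \eqref{eq:W}. By Lemmas~\ref{lem:t1}, \ref{lem:t2} and~\ref{lem:count}, that sum is at most
\[
\term1+\term2+6U^{3/2}\sqrt{SAT}+1+2USAn_0\le2U^2\sqrt T .
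\]
It follows that $W\le9U^3\sqrt T$.

\textbf{Step 2: the bound on $\term4$.} Let $t\in\cT$. By \eqref{eq:crude}, the triangle inequality for standard deviations, and \eqref{eq:sizes},
\[
\beta_t\le9\sqrt{\alpha_{n_t}\ell_{n_t}}\Big(\sqrt{V(P_t,h^*)+2/m}+\sqrt{V(P_t,f_t)}\Big)\le13c_{x_t,n_t}+\sqrt{UV(P_t,f_t)/n_t}.
\]
Since $B_1$ does not occur, $(\hat P_t-P_t)f_t\le\sqrt{UV(P_t,f_t)/n_t}+U^2/n_t$. Now use \eqref{eq:B4b}, the Cauchy--Schwarz inequality and $\sum_{t\in\cT}1/n_t\le U$:
\[
\term4\le13\sum_{t\in\cT}c_{x_t,n_t}+2U\sqrt W+U^3+\frac W{U^3}+3U^3\gamma\le13\sum_{t\in\cT}c_{x_t,n_t}+C\sqrt T .
\]
If $t$ is the $j$-th visit to $x$, then $n_t\ge j/2$, so $c_{x,n_t}\le\sqrt{8mv_x\ell_j/j}$. For $N\le T$, the identity $\ell_j=\ell_N+\log(N/j)$ gives $\sum_{j\le N}\sqrt{\ell_j/j}\le C\sqrt{N\ell_N}$. By \eqref{eq:Gamma}, $\sum_{t\in\cT}c_{x_t,n_t}\le C\sqrt{mHSAT\ell}$. \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:lower}

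\subsection{Upper Bounds}

Fix $m$. Since $\log(1/\delta_T)=O(T^{1/27})$, condition \eqref{eq:burn} holds for all large $T$. Theorem~\ref{thm:upper} and $\sigma^2\le H/4$ give
\[
\limsup_{T\to\infty}\kappa_T(\cM_H^{\rm sp})\le\sqrt{H/2}+C\sqrt{H/m}.
\]
Now let $m\to\infty$. For $\cM_D^{\rm diam}$, argue in the same way with $H=D$ and $\sigma^2\le4D/27$.

\subsection{A Family of Hard Instances}

Fix $0<q\le p<1$, and label each state \emph{low} or \emph{high}. A \emph{link} between a low state $s$ and a high state $s'$ consists of two pairs. The \emph{up pair} is an action at $s$. It has reward $0$, moves to $s'$ with probability $p$, and otherwise stays at $s$. The \emph{down pair} is an action at $s'$. It has reward $1$, moves to $s$ with probability $q$, and otherwise stays at $s'$.

Let $M_0$ be an MDP of finite diameter with $L\ge1$ links, no two of which share a pair. Assume that every other pair has reward $0$ and leads to a low state. For $1\le i\le L$ and small $\eta>0$, obtain $M_i$ from $M_0$ by replacing $(p,q)$ with $(p(1+\eta),q(1-\eta))$ on link $i$. All these MDPs have the same rewards and the same initial state.

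\begin{lemma}\label{lem:lower}
Let $\gamma_T=\log(1/\delta_T)$ satisfy $\gamma_T\to\infty$ and $\gamma_T=o(T)$. Let
\[
0<c<c_*:=\sqrt{\frac{4Lpq(1-p)}{(p+q)^3}} .
\]
There is a sequence $\eta=\eta_T\to0$ such that, for all large $T$, every algorithm has $\PP(\cR(T)>c\sqrt{T\gamma_T})>\delta_T$ on at least one of $M_0,\dots,M_L$.
\end{lemma}

\begin{proof}
Choose $\theta\in(c/c_*,1)$, and set
\[
\rho_0=\frac p{p+q},\qquad I=\frac{pq}{(p+q)(1-p)},\qquad\eta=\theta\sqrt{\frac{L\gamma_T}{IT}} .
\]
Let $\PP_i$ be the law of the trajectory in $M_i$. All $o(1)$ terms below are uniform over algorithms.

Let $h_0$ equal $0$ on low states and $1/(p+q)$ on high states. In $M_0$ we have $r_{s,a}+P_{s,a}h_0\le\rho_0+h_0(s)$ for all pairs, with equality on links. So the optimal gain of $M_0$ is $\rho_0$. Moreover, $\sum_t(r_{x_t}-\rho_0)$ is at most $sp(h_0)$ plus a $\PP_0$-martingale with bounded increments. We may assume that $\PP_0(\cR(T)>c\sqrt{T\gamma_T})\le\delta_T$. Together with Azuma's inequality, this shows that the event
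\[
\mathcal E=\Big\{-c\sqrt{T\gamma_T}\le\sum_{t=1}^Tr_{x_t}-T\rho_0\le\gamma_T^{1/4}\sqrt T\Big\}
\]
has $\PP_0(\mathcal E)=1-o(1)$.

Let $X_i=\log(d\PP_0/d\PP_i)$. Let $N_i^{\uparrow}$ and $N_i^{\downarrow}$ be the numbers of visits to the two pairs of link $i$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, put
\[
Y_i=N_i^{\uparrow}\,\mathrm{kl}\big(p,p(1+\eta)\big)+N_i^{\downarrow}\,\mathrm{kl}\big(q,q(1-\eta)\big).
\]
The two divergences equal $(1+o(1))\frac{p\eta^2}{2(1-p)}$ and $(1+o(1))\frac{q\eta^2}{2(1-q)}$. On $\mathcal E$ we have $\sum_iN_i^{\downarrow}=\sum_tr_{x_t}=(\rho_0+o(1))T$, and therefore $\sum_iN_i^{\uparrow}\le(1-\rho_0+o(1))T$. Since $(1-\rho_0)p=\rho_0q=pq/(p+q)$ and $q\le p$, it follows that on $\mathcal E$,
\[
\min_iY_i\le\frac1L\sum_iY_i\le(1+o(1))\frac{IT\eta^2}L=(1+o(1))\,\theta^2\gamma_T .
\]
Under $\PP_0$, $X_i-Y_i$ is a sum of $T$ martingale differences of size $O(\eta)$, so its variance is $O(\gamma_T)$. By Chebyshev's inequality, $\max_i|X_i-Y_i|\le\gamma_T^{3/4}$ with probability $1-o(1)$. As $\theta^2<\theta$, we get $\PP_0(\mathcal E,\ \min_iX_i\le\theta\gamma_T)\ge1/2$ for large $T$. Hence some $i$ has $\PP_0(\mathcal E,\ X_i\le\theta\gamma_T)\ge1/(2L)$. For this $i$ and large $T$,
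\[
\PP_i(\mathcal E)\ge\frac{e^{-\theta\gamma_T}}{2L}>\delta_T .
\]
In $M_i$, a policy can travel to link $i$ and use it forever. So the optimal gain of $M_i$ is at least
\[
\frac{p(1+\eta)}{p(1+\eta)+q(1-\eta)}=\rho_0+(1+o(1))\frac{2pq}{(p+q)^2}\,\eta=\rho_0+(1+o(1))\,\theta c_*\sqrt{\gamma_T/T}.
\]
On $\mathcal E$, the regret in $M_i$ is therefore at least $(\theta c_*-o(1))\sqrt{T\gamma_T}$. This exceeds $c\sqrt{T\gamma_T}$ for large $T$.
\end{proof}

\subsection{Lower Bound for the Span}

Take $1/2<H'<H$ and $p=q=1/(2H')$. The states are the residues modulo $S$, with even states low and odd states high. Each of the first $A-1$ actions forms a link between $2j$ and $2j+1$. The last action forms a link between $2j+2$ and $2j+1$. The diameter is finite, and every pair belongs to exactly one link. Thus $L=SA/2$, and
\[
c_*^2=\frac{SA(1-p)}{4p}=\frac{SA(H'-1/2)}2 .
\]

It remains to check the span constraint. Let $(\rho_i,h)$ be any solution of \eqref{eq:bellman} in $M_i$, where $0\le i\le L$. Since every pair lies on a link, all pairs of $M_i$ satisfy
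\[
|r_{s,a}+P_{s,a}h_0-h_0(s)-\rho_0|\le\eta .
\]
Hence $\rho_i\le\rho_0+\eta$, and $f=h-h_0$ satisfies $f(s)\ge P_{s,a}f-2\eta$ for all $(s,a)$. The diameter of $M_i$ is at most $S/(p(1-\eta))$. By Lemma~\ref{lem:diam}, $sp(h)\le sp(h_0)+O(\eta)=H'+o(1)$. So all the instances belong to $\cM_H^{\rm sp}$ for large $T$. Apply Lemma~\ref{lem:lower}, then let $c\uparrow c_*$ and $H'\uparrow H$.

\subsection{Lower Bound for the Diameter}

Let $d=\lceil\log_2S\rceil$, $p=1/(D-d)$ and $q=p/2$. Form $S/2$ blocks, indexed by the residues modulo $S/2$. Each block has one low state and one high state, joined by $A-2$ links. At either state of block $j$, the two remaining actions have reward $0$ and move deterministically to the low states of blocks $2j$ and $2j+1$.

In $d$ such moves one can reach block $2^dj+j'$ for any $0\le j'<2^d$, and hence any block. From its low state, the high state is reached in at most $1/p$ expected steps in every $M_i$. So all the instances have diameter at most $D$. Here $L=S(A-2)/2$, and
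\[
c_*^2=\frac8{27}\,S(A-2)\Big(\frac1p-1\Big)=\frac8{27}\,S(A-2)(D-d-1).
\]
Lemma~\ref{lem:lower} completes the proof of Theorem~\ref{thm:minimax}. \qed

\section{Proof of Corollary~\ref{cor:const}}\label{app:cor}

Let $\varepsilon=c-1/\sqrt2>0$, and let $C$ be the constant of Theorem~\ref{thm:upper}. Choose $m\ge4$ with $C/\sqrt m\le\varepsilon/2$. Since $\iota=\gamma+\log T\le53\gamma T^{1/52}$, condition \eqref{eq:burn} holds once $T\ge(53C_0mHSA\gamma)^{52}$. If also $T\ge(mHSA)^{\lceil4C^2m/\varepsilon^2\rceil}$, then $C\sqrt{m\log(mHSA)}\le\frac\varepsilon2\sqrt{\log T}$. For fixed $c$, both thresholds are polynomials in $S,A,H,\log(1/\delta)$. Both $\gamma$ and $\log T$ are at most $\log(T/\delta)$, so Theorem~\ref{thm:upper} gives the upper bound. For the diameter class, use $H=D$ and $\sigma^2\le4D/27$.

For the converse, take $\delta_T=\exp(-\log^2T)$ and keep the other parameters fixed. Then $T$ eventually exceeds any polynomial threshold, and $\log((SAT)^j/\delta_T)=(1+o(1))\log(1/\delta_T)$. A guarantee with constant $c$ would therefore imply $\limsup_T\kappa_T(\cM_H^{\rm sp})\le c\sqrt H$. If $c<1/\sqrt2$, this contradicts Theorem~\ref{thm:minimax}(i) for $S=A=20$ and large $H$. If $c<\sqrt{8/27}$, the corresponding guarantee for the diameter contradicts Theorem~\ref{thm:minimax}(ii) for $S=20$ and large $A$ and $D$. \qed

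\end{document}
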